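# Discrete Representations of Max-Linear Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional independence (CI) statements that $C^*$-separation reads off a max-linear Bayesian network form its *maxoid*. Boege, Ferry, Hollering and Nowell conjectured that every maxoid is the CI model of a strictly positive discrete distribution, and left open the weaker question without positivity. We settle both. Every maxoid has a discrete representation. For generic weights it has a strictly positive one, because $C^*$-separation is then ordinary d-separation in a polyforest lying over the graph. For tied weights the conjecture fails, already on four nodes, and on transitively reduced graphs genericity is exactly the condition for positivity. The same results hold for the full CI model of the max-linear distribution, which can be larger than the maxoid. For that model positivity has an exponential price: on $n$ nodes, $O(n^4)$ states per variable always suffice when zeros are allowed, while positive representations may need $2^{(n-1)/4}$.

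## 1. Introduction

Much of the theory of graphical models treats a distribution through the conditional independence (CI) statements that it satisfies. Constraint-based structure learning [9] uses nothing else. Inference rules allow a learner to predict one test from others, or to detect tests that contradict each other [4]. Which rules are sound depends on the class of distributions, and the best developed calculi concern discrete distributions, with or without zeros [3, 11]. A basic question about any new class of models is therefore whether its CI structures are *representable* by discrete distributions. If they are, every discrete rule transfers.

We study this question for *max-linear Bayesian networks* (MLBNs). They were introduced in [7] to describe the spread of extreme events, and have been used to learn river networks from flood data [12]. On the logarithmic scale, an MLBN on a directed acyclic graph (DAG) is given by

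$$X_v=\max\Big\{Z_v,\ \max_{u\to v}\,(c_{uv}+X_u)\Big\},\tag{1}$$

with real weights $C=(c_{uv})$ and independent innovations $Z_v$. When the innovations have positive densities, $X_v-X_u$ has an atom whenever $u$ is an ancestor of $v$. The mutual information of such a pair is infinite, so the entropy arguments behind the discrete calculi do not apply.

Améndola, Klüppelberg, Lauritzen and Tran [1] showed that MLBNs satisfy more CI statements than d-separation predicts, and introduced the weight-dependent criterion of $C^*$-separation. Boege, Ferry, Hollering and Nowell [2] named the resulting structures *maxoids*. They proved that maxoids are compositional graphoids, and that some are not representable by regular scalar Gaussian variables. They left discrete representability open, and conjectured that every maxoid is even representable by a *positive* discrete distribution [2, Section 4]. This is the max-linear counterpart of a question of Studený about Gaussians [11, Question 3].

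We prove the conjecture for generic weights, disprove it in general, and show that discrete representability holds without exception. The main construction unfolds the graph into trees of critical paths, glued in pairs at a single collider. We also treat the full CI model of the distribution (1), which differs from the maxoid on an open set of weights for some graphs. For this model we obtain an exponential gap between the state spaces needed with and without positivity.

Section 2 fixes notation and defines the two models. Section 3 constructs the representations, and Section 4 gives the obstructions to positivity. Section 5 identifies the CI model of (1) and realizes it with finitely supported innovations. Section 6 collects consequences and remaining questions.

## 2. Preliminaries

### 2.1. Critical paths and intervals

Let $(\mathcal G,C)$ be a weighted DAG on a set $V$ of $n$ nodes. Write $u\preceq v$ if there is a directed path from $u$ to $v$, possibly of length zero. Let $\omega(u,v)$ be the largest total weight of such a path, and put $\omega(u,v)=-\infty$ if there is none. A path attaining this value is *critical*. We have

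$$\omega(u,w)\ge\omega(u,v)+\omega(v,w),\qquad X_v=\max_{r\preceq v}\big(\omega(r,v)+Z_r\big).$$

For $u\preceq w$, the nodes on critical paths from $u$ to $w$ form the *interval*

$$[u,w]=\{v:\omega(u,v)+\omega(v,w)=\omega(u,w)\}.$$

If $v\in[u,w]$, then $[u,v]$ and $[v,w]$ are contained in $[u,w]$.

As in [2], $C$ is *generic* if each pair $u\preceq w$ has only one critical path. This excludes finitely many hyperplanes. A DAG is *transitively reduced* if no edge has the same endpoints as a longer directed path; layered DAGs are examples. A *polyforest* is a DAG whose skeleton has no cycle.

### 2.2. Independence models and representations

For a random vector $Y=(Y_v)_{v\in V}$, let $\mathrm{CI}(Y)$ be the set of triples $(I,J\mid K)$ of disjoint sets such that $Y_I$ and $Y_J$ are independent given $Y_K$. We write unions by juxtaposition. The vector $Y$ *represents* a set $\mathcal R$ of triples if $\mathrm{CI}(Y)=\mathcal R$.

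We call $Y$ *discrete* if each $Y_v$ has finitely many states. We call it *positive* if it has a strictly positive density with respect to a product of $\sigma$-finite measures on standard Borel spaces. For discrete $Y$, this says that all joint states occur.

A path in a DAG is *d-connecting* given $K$ if its non-colliders avoid $K$ and each collider is in $K$ or has a descendant in $K$. Two sets are *d-separated* if no such path joins them. We use two classical facts.

**Theorem 2.1** ([8], [9, Theorem 3.2]). *For almost every choice of parameters, a binary Bayesian network satisfies exactly the CI statements given by d-separation in its DAG. The same holds for linear Gaussian networks.*

**Lemma 2.2** ([6]). *If $Y^1,\dots,Y^m$ are independent discrete random vectors and $Y_v=(Y_v^1,\dots,Y_v^m)$, then $\mathrm{CI}(Y)=\bigcap_k\mathrm{CI}(Y^k)$.*

### 2.3. Two separation criteria

**Definition 2.3.** A *link* for distinct nodes $(i,j)$ is one of the following.

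- A *fork* is a node $p$ with $p\preceq i$ and $p\preceq j$. Put $P=[p,i]\cup[p,j]$. The fork is *open* given $K$ if $K\cap P=\emptyset$.
- A *collision* is a triple $(p,\ell,q)$ with $p\preceq i$, $p\preceq\ell$, $q\preceq\ell$, $q\preceq j$ and $\ell\notin[p,i]\cup[q,j]$. Put $P=[p,i]\cup[p,\ell]$ and $Q=[q,j]\cup[q,\ell]$. The collision is *open* given $K$ if $K\cap(P\cup Q)=\{\ell\}$.

Every fork is called *unmasked*. A collision is *unmasked* if

$$\omega(p,i)-\omega(p,\ell)>\omega(q,i)-\omega(q,\ell),\qquad
\omega(q,j)-\omega(q,\ell)>\omega(p,j)-\omega(p,\ell).\tag{2}$$

Let $\mathcal M$ be the set of triples $(I,J\mid K)$ such that no pair in $I\times J$ has a link that is open given $K$. Define $\mathcal N\supseteq\mathcal M$ in the same way, using only unmasked links.

The set $\mathcal M$ is the maxoid of [2]. Indeed, $C^*$-separation forbids five shapes of path in the critical DAG, whose edges $u\to v$ correspond to the intervals $[u,v]$ with no interior node in $K$. The shapes are $i\leftarrow p\to j$ and $i\leftarrow p\to\ell\leftarrow q\to j$, with $\ell\in K$ and $p,q\notin K$, together with their shortenings by $p=i$, $p=j$ in the first case and $p=i$, $q=j$ in the second. Any other coincidence of nodes in an open collision yields an open fork.

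All d-separation statements of $\mathcal G$ belong to $\mathcal M$ [1, 2]. Hence a discrete representation of $\mathcal M$ or $\mathcal N$ is automatically a Bayesian network on $\mathcal G$. Theorem 5.1 will show that $\mathcal N$ is the CI model of (1).

**Example 2.4.** Take the edges $1\to2$, $2\to3$, $2\to5$, $1\to4$ and $4\to5$, with $c_{14}+c_{45}>c_{12}+c_{25}$. Given $\{3,4\}$, the only open link for $(1,5)$ is the collision $(1,3,2)$. It violates the second inequality in (2), so $(1,5\mid34)\in\mathcal N\setminus\mathcal M$.

Thus the generic converse stated in [2, Theorem 2.2] does not hold as written, and we do not use it. The conjecture can be read as a statement about $\mathcal M$ or about $\mathcal N$, and we treat both. From now on $\mathcal R$ denotes either model. The *admissible* links are all links if $\mathcal R=\mathcal M$, and the unmasked ones if $\mathcal R=\mathcal N$.

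## 3. Discrete representations of maxoids

This section establishes the affirmative half of the answer.

**Theorem 3.1.** *Let $(\mathcal G,C)$ be a weighted DAG.*

1. *The model $\mathcal R$ has a discrete representation in which every variable is an $\mathbb F_2$-linear function of independent uniform bits.*
2. *If $C$ is generic, then $\mathcal R$ has a positive discrete representation, arbitrarily close to uniform. It also has a nondegenerate Gaussian representation with vector-valued nodes.*

*Both discrete representations use $O(n^5)$ bits per node.*

As in the completeness proof for d-separation [5], we build one witness for each dependence. In that proof the witness lives on a subgraph formed from the connecting path. The same choice fails here.

**Example 3.2.** In Example 2.4, the critical paths of the collision $(1,3,2)$ form the subgraph with edges $1\to2$, $2\to3$ and $2\to5$. This subgraph d-connects $1$ and $5$ given $4$, although $(1,5\mid4)\in\mathcal M$. The two halves of the collision must pass through node $2$ without interacting.

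We will therefore give each half its own copy of every node. The next lemma shows that the shorter collisions inside a witness do not contradict $\mathcal R$.

**Lemma 3.3.** *Let $(p,\ell,q)$ be an admissible collision for $(i,j)$. Let $u\in P$ and $w\in Q$ be distinct, and let $r\in[p,u]\cap[p,\ell]$ and $s\in[q,w]\cap[q,\ell]$. If $(r,\ell,s)$ is a collision for $(u,w)$ that is open given $L$, then $(u,w\mid L)\notin\mathcal R$.*

*Proof.* The claim is immediate unless $\mathcal R=\mathcal N$ and $(r,\ell,s)$ violates (2). By symmetry, and by the choice of $r$, we may then assume

$$\omega(p,u)-\omega(p,\ell)=\omega(r,u)-\omega(r,\ell)\le\omega(s,u)-\omega(s,\ell).\tag{3}$$

Suppose that $u\in[p,i]$. Adding $\omega(u,i)$ to (3) and using $s\in[q,\ell]$ gives

$$\omega(p,i)-\omega(p,\ell)\le\omega(s,i)-\omega(s,\ell)\le\omega(q,i)-\omega(q,\ell).$$

This is impossible because $(p,\ell,q)$ is unmasked.

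Hence $u\in[p,\ell]$, and the left side of (3) equals $-\omega(u,\ell)$. Now (3) says that $u\in[s,\ell]$. As $u\ne\ell$, the interval $[s,u]$ lies in $[s,\ell]\setminus\{\ell\}$ and so avoids $L$. The interval $[s,w]$ also avoids $L$. Therefore $s$ is an open fork for $(u,w)$. ∎

### 3.1. Generic weights and the unfolded graph

Let $C$ be generic. Subpaths of critical paths are critical, so a union of critical paths starting at $p$ is a tree directed away from $p$. We call it a *critical tree*. A directed path from $r$ to $u$ in such a tree has node set $[r,u]$. The sets $P$ and $Q$ of Definition 2.3 carry critical trees, and for a collision, $\ell$ is a leaf of both.

> **Algorithm 1: Unfolding**
>
> *Input:* a generic weighted DAG and a choice of $\mathcal R$.
> *Output:* a polyforest $\mathcal W$ and a map $\pi$ from its nodes to $V$.
>
> 1. Start with one isolated copy of each node.
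> 2. For each pair $(i,j)$ and each of its forks, add a fresh copy of the critical tree on $P$.
> 3. For each pair $(i,j)$ and each of its admissible collisions, add fresh disjoint copies of the critical trees on $P$ and $Q$. Identify their two copies of $\ell$.
> 4. Let $\pi$ send each copy to its original.

**Proposition 3.4.** *We have $(I,J\mid L)\in\mathcal R$ if and only if $\pi^{-1}(I)$ and $\pi^{-1}(J)$ are d-separated given $\pi^{-1}(L)$ in $\mathcal W$.*

*Proof.* Suppose that an admissible link for $(i,j)\in I\times J$ is open given $L$. In its component, take the path between the copies of $i$ and $j$. For a collision, we use the copy of $i$ in the tree on $P$ and the copy of $j$ in the tree on $Q$. The non-colliders of this path avoid $\pi^{-1}(L)$. Its collider, if it has one, is the copy of $\ell\in L$. So the path is d-connecting.

Conversely, take a d-connecting path from a copy of $u\in I$ to a copy of $w\in J$. If it has no glued node in its interior, it lies in one critical tree. It then consists of copies of $[r,u]$ and $[r,w]$ for some $r$. These avoid $\pi^{-1}(L)$, so $r$ is an open fork.

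Otherwise the path passes through the glued node of a collision $(p,\ell,q)$. This node is a collider with no children, so $\ell\in L$. After exchanging $u$ and $w$ if necessary, the path consists of copies of $[r,u]$ and $[r,\ell]$ in the tree on $P$, followed by copies of $[s,\ell]$ and $[s,w]$ in the tree on $Q$. All its other nodes avoid $\pi^{-1}(L)$. Lemma 3.3 gives $(u,w\mid L)\notin\mathcal R$. ∎

### 3.2. Arbitrary weights

When critical paths tie, observing a node on any one of them must block them all. Exact copies of a bit have this property.

Let $\xi,\eta$ be independent uniform bits. For a fork $\gamma$, put $Y^\gamma_v=\xi\,\mathbf 1\{v\in P\}$. For a collision $\gamma$, put

$$Y^\gamma_\ell=\xi+\eta\pmod 2,\qquad Y^\gamma_v=\big(\xi\,\mathbf 1\{v\in P\},\ \eta\,\mathbf 1\{v\in Q\}\big)\quad(v\ne\ell).$$

**Proposition 3.5.** *Let $\gamma$ be an admissible link for $(i,j)$. Then $\mathcal R\subseteq\mathrm{CI}(Y^\gamma)$. If $\gamma$ is open given $K$, then $(i,j\mid K)\notin\mathrm{CI}(Y^\gamma)$.*

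*Proof.* Write $Y=Y^\gamma$. For an open fork, $Y_K$ is constant and $Y_i=Y_j=\xi$. For an open collision, $Y_K$ reveals only $\xi+\eta$, while $Y_i$ reveals $\xi$ and $Y_j$ reveals $\eta$. This proves the second claim.

Let $(I,J\mid L)\in\mathcal R$, and suppose first that $\gamma$ is a fork. If $L$ meets $P$, then $Y_L$ determines $Y$. Otherwise $p$ is an open fork for any two nodes of $P$, so one of $Y_I,Y_J$ is constant.

Now let $\gamma$ be a collision. For $u\in P\setminus\{\ell\}$ we have $[p,u]\subseteq P\setminus\{\ell\}$. So if $L$ avoids $P\setminus\{\ell\}$, then $p$ is an open fork for any two nodes of $P\setminus L$, and $I$ and $J$ cannot both meet $P$. The same holds for $Q$. We may assume that $Y_L$ does not determine both bits. Up to symmetry, three cases remain.

- *$L$ meets $P\setminus\{\ell\}$ and avoids $Q$.* One of $I,J$ avoids $Q$. Its variables are functions of $\xi$, which $Y_L$ determines.
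- *$L$ avoids $P\cup Q$.* Neither $P$ nor $Q$ is met by both $I$ and $J$. Hence $Y_I$ and $Y_J$ depend on disjoint sets of bits, and $Y_L$ is constant.
- *$L\cap(P\cup Q)=\{\ell\}$.* Lemma 3.3 with $r=p$ and $s=q$ also prevents one of $I,J$ from meeting $P$ while the other meets $Q$. So one of $Y_I,Y_J$ is constant.

In each case the statement holds for $Y$. ∎

*Proof of Theorem 3.1.* There are $O(n^5)$ pairs with a choice of link. For the first part, combine independent copies of the vectors in Proposition 3.5 by Lemma 2.2.

For the second part, apply Theorem 2.1 to $\mathcal W$, choosing either binary conditional probabilities close to $1/2$ or a nondegenerate Gaussian network. Let $Y_v$ collect the variables in $\pi^{-1}(v)$. Proposition 3.4 gives $\mathrm{CI}(Y)=\mathcal R$. ∎

## 4. The price of positivity

The representations in Section 3.2 have many zeros. The smallest tie between two indirect routes shows that they cannot always be removed.

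**Example 4.1.** Give the paths $1\to2\to4$ and $1\to3\to4$ of a diamond equal weight. By [2, Example 2.14], the maxoid consists, up to symmetry, of

$$(2,3\mid1),\qquad(1,4\mid23),\qquad(1,4\mid2),\qquad(1,4\mid3).$$

By the next lemma, a positive vector with these properties also satisfies $(1,4\mid\emptyset)$. This refutes the conjecture.

### 4.1. Tied critical paths

The following rule resembles Spohn's rule for positive distributions [10], but has a different first premise.

**Lemma 4.2.** *If $Y$ is positive and satisfies $(u,w\mid sK)$, $(s,t\mid uwK)$, $(s,t\mid uK)$ and $(s,t\mid wK)$, then it satisfies $(s,t\mid K)$.*

*Proof.* By conditioning on $Y_K$, we may assume that $K=\emptyset$. Fix an event $B$ determined by $Y_t$. Put $g(y_u,y_w)=\Pr(B\mid y_u,y_w)$ and $\rho(\alpha)=\Pr(B\mid Y_s=\alpha)$. Let $\mu_\alpha$ and $\nu_\alpha$ be the laws of $Y_u$ and $Y_w$ given $Y_s=\alpha$. The first three premises give

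$$\int g(y_u,y_w)\,\nu_{\alpha'}(dy_w)=\Pr(B\mid Y_s=\alpha',\,y_u)=\Pr(B\mid y_u).$$

By positivity, this holds for almost every $(\alpha',y_u)$ with respect to the *product* measure. We may therefore integrate it against $\mu_\alpha$ for an unrelated value $\alpha$. Using the third premise again,

$$\iint g\,d\mu_\alpha\,d\nu_{\alpha'}=\rho(\alpha)\qquad\text{for almost every }(\alpha,\alpha').$$

Exchanging the roles of $u$ and $w$ shows that the same integral equals $\rho(\alpha')$. Hence $\rho$ is almost everywhere constant. ∎

**Proposition 4.3.** *If some set $[s,t]\setminus\{s,t\}$ has two distinct $\preceq$-minimal elements $u,w$, then $\mathcal R$ has no positive representation.*

*Proof.* Let $K$ consist of the proper ancestors of $u$ or $w$, other than $s$. By minimality, $K$ avoids $[s,t]$. So $s$ is an open fork, and $(s,t\mid K)\notin\mathcal R$. We check that the premises of Lemma 4.2 lie in $\mathcal M\subseteq\mathcal R$. Note that every proper ancestor of a node in $Ksuw$ lies in $Ks$.

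Given $Ks$, no collision is open, since its nodes $p,q$ are proper ancestors of $\ell\in Ks$. Every fork for $(u,w)$ lies in $Ks$, because $u$ and $w$ are incomparable. Thus $(u,w\mid sK)\in\mathcal M$.

Let $\emptyset\ne S\subseteq\{u,w\}$, and consider a link for $(s,t)$ that is open given $KS$. If it is a fork, then $p=s$. If it is a collision, then $q=s$. Either way $[s,t]$ must avoid $S$, which is false. Thus $(s,t\mid SK)\in\mathcal M$. ∎

**Theorem 4.4.** *Let $\mathcal G$ be transitively reduced. The following are equivalent:*

1. *$C$ is generic;*
2. *$\mathcal R$ has a positive discrete representation;*
3. *$\mathcal R$ has a positive representation on some state spaces.*

*Proof.* By Theorem 3.1, it remains to exclude (3) for non-generic $C$. Take two critical paths with the same start and the same end $t$. Let $s$ be the node where they first diverge, and let $u\ne w$ be its successors on them.

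Neither successor is $t$, since otherwise the edge $s\to t$ would have the same endpoints as a longer path. For the same reason, applied to $s\to u$ and $s\to w$, neither has a proper ancestor in $[s,t]\setminus\{s,t\}$. Proposition 4.3 applies. ∎

### 4.2. The size of the state spaces

Even for generic weights, no fixed alphabet suffices. For $\mathcal N$, the number of states must grow exponentially.

**Theorem 4.5.** *Let $m\ge1$.*

1. *There is a generic weighted DAG on $3m+1$ nodes such that every positive discrete representation of $\mathcal M$ has a variable with at least $m+2$ states.*
2. *There is a generic weighted DAG on $4m+1$ nodes such that every positive discrete representation of $\mathcal N$ has a variable with at least $2^m$ states.*

*Proof.* We use the same letter for a node and its value. Recall that a representation factorizes along $\mathcal G$.

(1) Take a chain $s_1\to\dots\to s_{m+1}=v$. For $j\le m$, add $s_j\to y_j\to t_j$ and $v\to t_j$. Give the edges $y_j\to t_j$ weight $1$ and all others weight $0$. These weights are generic.

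Let $D_j$ be the span of the differences between the vectors $\Pr(v=\cdot\mid s_j)$, as the value of $s_j$ varies. The Markov property of the chain gives $D_1\subseteq\dots\subseteq D_{m+1}$. Also $D_1\ne0$, because $s_1$ and $v$ are dependent. For $k\in\{j,j+1\}$, the factorization gives

$$\Pr(t_j\mid s_k,y_j)=\sum_v\Pr(t_j\mid v,y_j)\Pr(v\mid s_k),$$

and positivity makes this valid for all values.

Every interval $[s_k,t_j]$ with $k\le j$ contains $y_j$, so $(s_j,t_j\mid y_j)\in\mathcal M$. Thus all the functionals $\Pr(t_j\mid\cdot\,,y_j)$ annihilate $D_j$. They do not all annihilate $D_{j+1}$, because $s_{j+1}$ is an open fork for $(s_{j+1},t_j)$ given $y_j$. Hence $\dim D_{m+1}\ge m+1$. The vectors in $D_{m+1}$ have coordinate sum zero, so $v$ has at least $m+2$ states.

(2) For $j,k\le m$, take the edges

$$s_k\to v\to t_k,\qquad s_k\to y_k,\qquad y_j\to z_k\ \ (j\ne k),\qquad z_k\to t_k.$$

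Give the edges $z_k\to t_k$ weight $1$ and all others weight $0$. These weights are generic. The critical path from $s_j$ to $t_k$ passes through $v$ if $j=k$, and through $y_j$ and $z_k$ otherwise.

Let $B$ be the set of all nodes $y_k$ and $z_k$, and let the subscript $-k$ denote all indices except $k$. We claim that

$$(s_{-k},t_k\mid s_kB)\in\mathcal N,\qquad(s_k,\ s_{-k}t_{-k}\mid t_kB)\in\mathcal N,\qquad(s_k,t_k\mid B)\notin\mathcal N.\tag{4}$$

A link starting at $s_j$ has $p=s_j$, so neither of the first two triples has an open fork. A collision at $y_j$ would also have $q=s_j$, and is not open. The only remaining candidates are the collisions $(s_k,t_k,v)$ for $(s_k,t_j)$ with $j\ne k$, in the second triple. For these, the second inequality in (2) reads $0>1$. Finally, $s_k$ is an open fork for the third triple. This proves (4).

By the factorization,

$$\Pr(t_k\mid s,y,z)=\sum_v\Pr(v\mid s)\Pr(t_k\mid v,z_k).$$

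By positivity and the first part of (4), this conditional law depends only on $s_k$ and $z_k$. By the third part, it varies with $s_k$ for some value $z_k^*$. Condition from now on on $z=z^*$ and on any value of $y$. This event has positive probability.

Each pair $(s_k,t_k)$ is now dependent, so the matrix $A_k=(\Pr(s_k\mid t_k))$ has rank at least two. The second part of (4) gives $\Pr(s\mid t)=\prod_k\Pr(s_k\mid t_k)$. The joint probability matrix of $s$ and $t$ is therefore

$$(A_1\otimes\dots\otimes A_m)\cdot\operatorname{diag}(\Pr(t)).$$

The diagonal factor is invertible by positivity, so the rank is at least $2^m$. On the other hand, $vB$ d-separates $s$ from $t$. So the matrix is a sum of matrices of rank one, one for each state of $v$. ∎

## 5. Conditional independence in the max-linear distribution

It remains to connect $\mathcal N$ with the model (1), and to show that the exponential bound is due to positivity.

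**Theorem 5.1.** *Let $(\mathcal G,C)$ be any weighted DAG.*

1. *If the innovations have strictly positive densities on $\mathbb R$, then $\mathrm{CI}(X)=\mathcal N$.*
2. *There are finitely supported innovations for which $\mathrm{CI}(X)=\mathcal N$ and each $X_v$ takes at most $n^4+n$ values.*

An exact criterion for the continuous case, in terms of a tropical eigenvalue, is given in [1, Section 6]. We prove the elementary form in part (1) directly. The argument follows the context-by-context analysis of [1] and the description of conditional laws due to Wang and Stoev [13].

### 5.1. Conditioning on a context

Fix $K$ and a value $x$ of $X_K$, called a *context*. Given $x$, each innovation satisfies

$$Z_r\le\beta_r:=\min\{x_k-\omega(r,k):k\in K,\ r\preceq k\},$$

where $\min\emptyset=\infty$. Let $H_r\subseteq K$ be the set of minimizers. We call $x$ *split* if, given $X_K=x$, the innovations fall into mutually independent groups such that, in each group with several members, all the sets $H_r$ are equal and nonempty.

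Put $\varphi_v=\max_{k\in K}(\omega(k,v)+x_k)$, so that $X_v\ge\varphi_v$. Say that $r$ *reaches* $v$ if $r\preceq v$ and $\omega(r,v)+\beta_r>\varphi_v$. Then $X_v$ is a function of $x$ and of the innovations that reach $v$. Moreover,

$$r\text{ reaches }v\ \Longrightarrow\ K\cap[r,v]=\emptyset,\tag{5}$$

since $k\in K\cap[r,v]$ would give $\omega(r,v)+\beta_r\le\omega(k,v)+x_k$.

**Lemma 5.2.** *If $(I,J\mid K)\in\mathcal N$, then $X_I$ and $X_J$ are independent in every split context.*

*Proof.* Otherwise one group contains a node $p$ reaching some $i\in I$ and a node $q$ reaching some $j\in J$. There is no open fork, so by (5), $p$ does not reach $j$ and $q$ does not reach $i$. In particular $p\ne q$.

Let $\ell$ be $\preceq$-minimal in $H_p=H_q$. If $k\in K\cap[p,\ell]$, then

$$x_k\le x_\ell-\omega(k,\ell)=\beta_p+\omega(p,k).$$

So $k\in H_p$, and hence $k=\ell$. The same holds for $q$. Together with (5), this shows that $(p,\ell,q)$ is an open collision.

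Finally, $\omega(p,i)+\beta_p>\varphi_i\ge\omega(q,i)+\beta_q$. Substituting $\beta_p=x_\ell-\omega(p,\ell)$ and $\beta_q=x_\ell-\omega(q,\ell)$ gives the first inequality in (2). The second follows by symmetry. This contradicts $(I,J\mid K)\in\mathcal N$. ∎

**Lemma 5.3** (cf. [13]). *Suppose that the innovations have positive densities $f_r$. Then almost every context is split, and in it no $Z_r$ has an atom below $\beta_r$.*

*Proof.* Almost surely, each $X_k$ with $k\in K$ is attained by a unique innovation $Z_{\sigma(k)}$. For a fixed map $\sigma$, the context lies in the affine space $A_\sigma$ on which $x_k-\omega(\sigma(k),k)$ is constant along each fibre of $\sigma$. Let $\lambda$ be Lebesgue measure on this space, using one coordinate $x_k$ per fibre. On the event that $\sigma$ occurs, the law of $(X_K,Z)$ is

$$\lambda(dx)\prod_{r\in\sigma(K)}\mathbf 1\{H_r=\sigma^{-1}(r)\}\,f_r(\beta_r)\,\delta_{\beta_r}(dz_r)\prod_{r\notin\sigma(K)}\mathbf 1\{z_r<\beta_r\}\,f_r(z_r)\,dz_r .$$

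Lebesgue measures on distinct affine spaces are mutually singular. So for almost every $x$, the conditional law of $Z$ is proportional to a sum of these products over maps $\sigma$ with one common space $A_\sigma$.

That space determines the fibres. The contributing maps are obtained by choosing, separately for each fibre $F$, one element of $\{r:H_r=F\}$. These sets are disjoint, so the sum factorizes over them and the remaining single nodes. Both claims follow. ∎

### 5.2. Configurations that expose a link

The *roots* of a link are $p$ for a fork, and $p,q$ for a collision. Its *profile* is $h(v)=\omega(p,v)$ for a fork, and

$$h(v)=\max\{\omega(p,v)-\omega(p,\ell),\ \omega(q,v)-\omega(q,\ell)\}$$

for a collision. In the latter case $h(\ell)=0$ and $h(r)=-\omega(r,\ell)$ for both roots. In either case, $h(r)+\omega(r,v)\le h(v)$ for each root $r$. For forks, references to $\ell$ below are to be omitted.

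Let the link be unmasked and open given $K$, and put $K'=\{k\in K\setminus\{\ell\}:h(k)>-\infty\}$. Then

$$h(k)+\omega(k,v)+\varepsilon<h(v)\qquad(k\in K',\ v\in\{i,j,\ell\})\tag{6}$$

for some $\varepsilon>0$. Indeed, $k$ lies in none of the intervals of the link. This gives strict inequality for each term of $h(k)$, except the term of $q$ at $v=i$ and that of $p$ at $v=j$. Those two are covered by (2). We fix one $\varepsilon$ for all links and all $K$.

Given a *level* $t\in\mathbb R$, call a value $z_r$ *low* if $\omega(r,v)+z_r<t+h(v)$ whenever $h(v)$ is finite. For a root, this just says $z_r<t+h(r)$. For a root $r$, an *$r$-configuration* is a vector of innovations with

$$z_r=t+h(r),\qquad t+h(k)<z_k<t+h(k)+\varepsilon\quad(k\in K'),$$

and all other coordinates low. The definitions, together with (2) and (6), give three properties.

- **(a)** No root attains $X_k$ for $k\in K\setminus\{\ell\}$.
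- **(b)** At $v\in\{i,j,\ell\}$, every innovation other than $z_r$ contributes less than $t+h(v)$.
- **(c)** For a fork, $z_p$ contributes exactly $t+h(v)$ at $v=i,j$. In a $p$-configuration of a collision, it contributes exactly $t+h(v)$ at $v=i,\ell$, and less at $v=j$. The symmetric statement holds for $q$.

*Proof of Theorem 5.1(1).* Lemmas 5.2 and 5.3 give $\mathcal N\subseteq\mathrm{CI}(X)$. Conversely, let $(i,j)$ have an unmasked link that is open given $K$. The $r$-configurations of all levels form a nonempty open set $O_r$.

Suppose first that the link is a fork. On $O_p$ we have $Z_p<\beta_p$, $X_i=Z_p+h(i)$ and $X_j=Z_p+h(j)$. By Lemma 5.3, on a set of contexts of positive probability, the conditional law of $(X_i,X_j)$ has a nonzero atomless part on a line of slope one. A product measure restricted to such a line is purely atomic. So conditional independence fails.

Now suppose that there is no open fork, so that the link is a collision. Exchanging $z_p-h(p)$ and $z_q-h(q)$ maps $O_p$ onto $O_q$. This map preserves null sets, and it preserves $X_K$ by (a)–(c). Hence, on a set of contexts of positive probability, both $O_p$ and $O_q$ have positive conditional probability.

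For $v\in\{i,j\}$, let $E_v$ be the event $X_v=X_\ell+h(v)>\varphi_v$. It is determined by $(X_v,X_K)$. Properties (b) and (c), with $K\cap[p,i]=\emptyset$, give $O_p\subseteq E_i$. Likewise $O_q\subseteq E_j$.

On $E_i\cap E_j$, almost surely one innovation attains $X_i$, $X_j$ and $X_\ell$. Otherwise a difference of two innovations would take one of finitely many values. This innovation reaches both $i$ and $j$, so it is an open fork by (5). Thus $\Pr(E_i\cap E_j)=0$, and conditional independence fails again. ∎

*Proof of Theorem 5.1(2).* The profile of an unmasked link is specified by a node $p$ or by a triple $(p,\ell,q)$ of distinct nodes. There are at most $n^3$ such choices. For each, pick a level $t$, and give every node $v$ with $h(v)$ finite an atom $t+h(v)+\varepsilon_v$. Here $\varepsilon_v=0$ for roots and $0<\varepsilon_v<\varepsilon$ otherwise. Call the two root atoms of a triple *twins*. Give every node one further atom that is low for all these levels and profiles.

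Choose all these parameters outside finitely many hyperplanes, so that two different atoms can contribute the same value to a node only if they are twins. Let each $Z_v$ be uniform on its atoms. Then $X_v$ has at most $n(n^3+1)$ values.

We show that every context is split. Put $S_k=\{r:k\in H_r\text{ and }\beta_r\text{ is an atom of }Z_r\}$. The event $X_K=x$ says that $Z_r\le\beta_r$ for all $r$, and that each $S_k$ contains some $r$ with $Z_r=\beta_r$. Each $S_k$ is a singleton or a pair whose bounds are twins. Two such pairs are equal or disjoint.

If a pair contains a singleton $S_{k'}$, its constraint is redundant and we discard it. For a remaining pair $\{p,q\}$, every $S_k$ that contains one member contains both, so $H_p=H_q$. The event $X_K=x$ is now a product over the remaining pairs and single nodes. Lemma 5.2 gives $\mathcal N\subseteq\mathrm{CI}(X)$.

For an open fork, take a $p$-configuration of atoms at its level, and the vector obtained from it by making $z_p$ low. By (a), both give the same context. In the first, $X_i=t+h(i)$. In the second, $X_j<t+h(j)$. These events are disjoint, because the first forces $Z_p=t+h(p)$.

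For an open unmasked collision, take a $p$-configuration and a $q$-configuration of atoms at its level that agree away from the roots. Both give the same context, with $X_\ell=t$. In the first, $X_j<t+h(j)$. In the second, $X_i<t+h(i)$. These events are disjoint in this context, because $X_\ell=t$ forces one of the twins to occur.

In both cases an event for $X_i$ and an event for $X_j$ have positive conditional probability but cannot occur together. So $(i,j\mid K)\notin\mathrm{CI}(X)$. ∎

## 6. Consequences and Outlook

Theorems 3.1 and 5.1 combine to give the transfer of inference rules described in the introduction.

**Corollary 6.1.** *Let $X$ be an MLBN whose innovations have positive densities. Every CI inference rule that is valid for discrete distributions holds for $X$. If the weights are generic, so does every rule that is valid for positive discrete distributions.*

The corollary persists when some nodes are hidden, since a representation restricts to any subset of the variables. In particular, the linear programming method of [3] is sound for MLBNs despite their infinite mutual information. Moreover, no CI oracle distinguishes a generic MLBN from a suitable nearly uniform discrete network on the same graph. Example 4.1 shows that genericity cannot be dropped from the second part of the corollary.

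Two finer questions remain open. First, on graphs that are not transitively reduced, some ties are harmless, because the maxoid coincides with a generic one [2, Example 2.15]. Proposition 4.3 gives a necessary condition for positivity there, but we have no complete classification. Second, our positive representations use $O(n^5)$ bits per node. Theorem 4.5 requires $\Omega(n)$ bits for $\mathcal N$, but only $\Omega(\log n)$ for $\mathcal M$. We do not know whether polynomially many states suffice for every generic maxoid.
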